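\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}

\title{Sampling from a Lipschitz Denoiser:\\ Minimax Rates in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein guarantees for diffusion samplers commonly assume that the learned score is accurate along the forward process and Lipschitz in space. We determine the best accuracy that \emph{any} algorithm can obtain from these hypotheses. Suppose the denoiser has one-sided Lipschitz constant $K>1$ at low noise and $1$ at high noise, and has error $\ep$ per coordinate in dimension $d$. The minimax $W_1$ error per coordinate is then
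\[
\min\big\{\ep^{1/K},\ \ep\, d^{(1-1/K)/2}\big\},
\]
up to constants for integer $K$, and up to an arbitrarily small change of $K$ otherwise. For $\ep\ge d^{-1/2}$ the same rate holds in $W_2$. In that regime the probability flow ODE is optimal, while the reverse SDE only achieves $\ep^{1/(2K-1)}$. For smaller $\ep$, a sampler that injects a logarithmically small amount of noise is optimal up to logarithmic factors. The lower bound comes from a single Lipschitz denoiser that is accurate for two distant, strongly log-concave product distributions.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, minimax lower bounds, Wasserstein distance, probability flow ODE, reflection coupling.

\section{Introduction}

A diffusion model \citep{ho,song} learns to denoise data at all noise levels, then samples by inserting the denoiser into an ODE or an SDE. Training controls the denoiser only on noisy data. \citet{bb} argue that Wasserstein guarantees should be stated in terms of this error, and that spatial regularity of the learned score is then a real requirement. They prove bounds for three samplers under a Lipschitz assumption, and ask which regularity hypotheses are needed.

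Upper bounds cannot settle this question, because the amplification of errors that they exhibit might be a defect of the proof or of the sampler. We therefore ask how precisely an accurate Lipschitz denoiser determines the data distribution, and which samplers reach that precision.

\subsection{Upper and Lower Bounds for Diffusion Models}
Bounds in KL divergence and total variation need no regularity of the learned score \citep{chen,benton-d}. Wasserstein bounds that measure the error along the forward process usually propagate it by Gr\"onwall's lemma, as in \citet{kwon}, \citet{benton-f}, \citet{bb}, \citet{steph} and \citet{bd}. For stochastic samplers, reflection coupling can be used instead \citep{lyu,dupuis}.

Negative results are of several kinds. \citet{zhou} shows that specific discretizations can diverge in Wasserstein distance when the regularity is not uniformly controlled. \citet{mv} obtain failures of diffusion sampling from computational gaps in denoising. \citet{xun} bound from below the number of score queries. \citet{gmrr} use one score that approximates two Gaussian distributions to prove a lower bound in total variation. To our knowledge, the optimal Wasserstein error as a function of the score error, the Lipschitz constant and the dimension has not been determined.

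\subsection{Errors per Coordinate}
The denoising loss is a sum over coordinates. An error $\ep$ on each of $d$ coordinates gives a KL bound of order $\ep^2d$, which says little once $\ep\gg d^{-1/2}$. The normalized distance $W_p/\sqrt d$ can still be small. We keep both $\ep$ and $d$ explicit, so that one result covers both regimes.

\subsection{Contributions}
\begin{itemize}
\item We identify the minimax rate $\min\{\ep^{1/K},\ep d^{(1-1/K)/2}\}$ (Theorem~\ref{thm:main}). The lower bound holds for algorithms with unlimited access to the denoiser and unlimited computation.
\item When $\ep\ge d^{-1/2}$, we show that the Gr\"onwall amplification of the probability flow ODE is unavoidable. Any fixed amount of injected noise worsens the exponent (Propositions~\ref{prop:w2} and~\ref{prop:sde}).
\item We prove a bound that is linear in $\ep$, with an amplification factor that does not depend on the time horizon or on the stopping time. An explicit sampler attains it up to logarithms (Propositions~\ref{prop:stab} and~\ref{prop:small}).
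\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\L(Y)$ for the law of $Y$, $\|Y\|_{L_q}=(\E\|Y\|^q)^{1/q}$, and $W_p$ for the Wasserstein distance of order $p$. The letter $Z$ denotes a standard Gaussian variable or vector, independent of the other variables. The positive constants $c,C$ may change from line to line. They depend only on $K$, and on $K'$ where it appears.

\section{Preliminaries: Framework and Algorithms}

\subsection{Diffusion Processes and Score Models}
Let $X\sim\mu$ in $\R^d$ and $X_t=X+B_t$, with $B$ a Brownian motion. Let $p_t$ be the density of $X_t$ and $s^\mu_t=\nabla\log p_t$. Tweedie's formula $s_t^\mu(X_t)=-\E[B_t|X_t]/t$ gives
\begin{equation}\label{eq:tweedie}
\|s_t^\mu(X_t)\|_{L_q}\le\|Z\|_{L_q}/\sqrt t .
\end{equation}
The probability flow ODE $\dot x_t=-\frac12s^\mu_t(x_t)$ has a flow, defined almost everywhere, that carries $p_t$ to $p_u$ for all $t,u>0$ \citep[Proposition~8.1.8]{ags}.

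A \emph{score model} is a continuous map $(t,x)\mapsto s_t(x)$ on $(0,\infty)\times\R^d$ such that each $s_t$ is $M/t$-Lipschitz, for some finite $M\ge1$. The value of $M$ will affect only the number of sampling steps. The associated denoiser and error are
\[
D_t(x)=x+ts_t(x),\qquad \es(t)=\|s_t(X_t)-s^\mu_t(X_t)\|_{L_2}.
\]
Fix $K>1$ and $0<\ep\le1$. We call $(\mu,s)$ \emph{admissible} if the following hold.

\medskip\noindent\textbf{Assumption 1.} $\E X=0$ and $\E\|X\|^4\le d^2$.

\medskip\noindent\textbf{Assumption 2.} $\langle D_t(x)-D_t(y),x-y\rangle\le K\|x-y\|^2$ for all $t,x,y$. For $t>1$ this holds with $1$ in place of $K$.

\medskip\noindent\textbf{Assumption 3.} $\int_0^\infty\es(t)\,dt\le\ep\sqrt d$.

\medskip
Assumption~1 covers all centered distributions on $[-1,1]^d$. Assumption~2 holds if the denoiser is $K$-Lipschitz at low noise and nonexpansive at high noise. After rescaling, the hypotheses of \citet{bb} for data in $B(0,R)$ smoothed by $\N(0,\tau I)$ imply it with $K=1+R^2/(4\tau)$. Assumption~3 says that the root mean square error of the denoiser per coordinate, integrated over $\log t$, is at most $\ep$. The function $\es$ is continuous, since $(s_t-s^\mu_t)(X+\sqrt tZ)$ is continuous in $t$ and locally bounded in $L_4$.

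A \emph{sampler} is any map $\mathsf A$ from score models to probability distributions. The minimax risk per coordinate is
\[
\Rk_p(d,K,\ep)=\inf_{\mathsf A}\ \sup_{(\mu,s)\text{ admissible}}\ \frac{W_p(\mu,\mathsf A(s))}{\sqrt d}.
\]

\subsection{Sampling Algorithms}
For $\lambda\in[0,1]$, the usual reverse dynamics are
\begin{equation}\label{eq:sde}
dY_u=\tfrac{1+\lambda}{2}\,s_{T-u}(Y_u)\,du+\sqrt\lambda\,dW_u,\qquad Y_0\sim\N(0,TI).
\end{equation}
The ODE is $\lambda=0$ and the reverse SDE is $\lambda=1$. We set
\[
K_\lambda=1+(1+\lambda)(K-1).
\]
We discretize as \citet{karras} do, by adding noise and then taking an ODE step.

\begin{algorithm}[h]
\caption{Sampling (Euler with added noise)}\label{alg}
\textbf{Input:} $s$, $T$, integers $m,J\ge1$, and $\lambda_0,\dots,\lambda_{N-1}\in[0,1]$, where $N=mJ$.

\textbf{Set:} $t_n=Te^{-n/m}$, \ $t_n^+=t_ne^{\lambda_n/m}$, \ $F_n(y)=y+\frac12(t_n^+-t_{n+1})s_{t_n^+}(y)$.

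\quad-- $\hat X_0\leftarrow\N(0,TI)$

\textbf{For $n=0,\dots,N-1$:}

\quad-- $\hat X_{n+1}\leftarrow F_n\big(\hat X_n+\N(0,(t_n^+-t_n)I)\big)$

\textbf{Return:} $\hat X_N$
\end{algorithm}

Write $\tau_j=t_{jm}=Te^{-j}$, $H_n=t_{n-1}-t_{n+1}$, and $\bar\ep_n=\max_{[t_{n+1},t_{n-1}]}\es$. We call the grid \emph{fine} if
\[
T=\frac d{\ep^2},\qquad m\ge M^2\max\Big(J,\frac d{\ep^4}\Big),\qquad \sum_{n=0}^{N-1}H_n\bar\ep_n\le3\ep\sqrt d .
\]
The last condition is the discrete form of Assumption~3. Each time is covered by at most two of the intervals $[t_{n+1},t_{n-1})$, so it holds for all large $m$. It holds in particular if $\es$ varies by at most a factor $3/2$ on each interval. We do not optimize the number of steps.

\section{Controlling the Errors and Their Propagation}

In this section $(\mu,s)$ is admissible and the grid is fine. Let $\Phi_n$ be the exact flow from $t_n^+$ to $t_{n+1}$. The \emph{exact chain} $\bar X_n$ is Algorithm~\ref{alg} started from $p_T$, with $\Phi_n$ in place of $F_n$. Thus $\bar X_n\sim p_{t_n}$. All proofs are in Appendix~\ref{app}.

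\subsection{Control of the Injected Errors}
The first lemma is a nonasymptotic form of the initialization bound of \citet{bb}. Related inequalities are proved by \citet{pw}.

\begin{lemma}\label{lem:init}
$W_2(p_T,\N(0,TI))\le b_0:=d/(2\sqrt T)$.
\end{lemma}

\begin{lemma}\label{lem:local}
There are numbers $b_1,\dots,b_N$, which do not depend on $(\lambda_n)$, such that
\[
\big\|\Phi_n(X_{t_n^+})-F_n(X_{t_n^+})\big\|_{L_2}\le b_{n+1}\quad(0\le n<N),\qquad\sum_{k=0}^Nb_k\le C\ep\sqrt d .
\]
\end{lemma}

\subsection{Control of the Propagation}
We have $(t_n^+-t_{n+1})/t_n^+\le(1+\lambda_n)/m$. Expanding $\|F_n(x)-F_n(y)\|^2$ therefore gives
\begin{equation}\label{eq:lip}
\operatorname{Lip}(F_n)\le a_n:=\exp\Big(\frac{(K-1)(1+\lambda_n)}{2m}+\frac{M^2}{2m^2}\Big).
\end{equation}
When $t_n>1$, the same bound holds with $1$ in place of $K$. Put $A_{k,n}=\prod_{i=k}^{n-1}a_i$. On a fine grid, the terms $M^2/(2m^2)$ contribute at most a factor $\sqrt e$ to this product.

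The factor $A_{k,n}$ grows polynomially in $t_k/t_n$. With added noise there is a second bound, which improves as $t_k$ increases.

\begin{lemma}\label{lem:refl}
The two chains can be coupled so that, for all $n\le N$ and $\rho>0$,
\[
\E\min\big(\|\hat X_n-\bar X_n\|,\rho\big)\le\sum_{k=0}^nw_kb_k ,
\]
with weights $w_k\le A_{k,n}$. Moreover $w_k\le C\rho/\sqrt{\lambda t_k}$ whenever $k+m\le n$ and $\lambda_k=\dots=\lambda_{k+m-1}=\lambda>0$.
\end{lemma}

We will take $\rho\approx\sqrt{dt_n}$, the distance that the exact chain has left to travel. With $z=\sqrt{t_k/t_n}$ and little noise, the two bounds are roughly $z^{K-1}$ and $\sqrt d/z$. They cross at the value $d^{(1-1/K)/2}$.

\section{Sketch of the Lower Bound: One Denoiser for Two Distributions}

In high dimension, a denoiser can read a parameter of the data distribution from its input. The positive-part version of the estimator of \citet{js},
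\[
D_t(x)=\big(1-td/\|x\|^2\big)_+\,x,
\]
is $2$-Lipschitz. It is nearly optimal per coordinate for every $\N(0,r^2I)$, so it carries no information about $r$. If a model uses it for $t\le1$, then $r$ must be recovered from the levels $t>1$. There, a small $r$ changes the denoiser only by about $r^2$ per coordinate. This suggests the rate $\ep^{1/2}$ for $K=2$.

For a larger integer $K$, we use two distributions whose first $K-1$ moments agree. The asymptotics of \citet{cnw}, which \citet{bb} use for the initialization error, show that their KL divergence decays like $t^{-K}$ under the heat flow. We will see that this exponent is also the Lipschitz constant that suffices to denoise both.

\subsection{A Pair with Matching Moments}
Fix an integer $\nu\ge2$. Let $\xi_\pm$ be the average of $\nu$ independent uniform signs, conditioned on their product being $\pm1$. These variables are centered and lie in $[-1,1]$. Their moments agree up to order $\nu-1$ and differ at order $\nu$.

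\begin{lemma}\label{lem:pair}
Let $v>0$ and $0<\theta\le1$. Let $q_\pm$ be the density of $\sqrt v(\theta\xi_\pm+Z)$, and $\ell=\log(q_+/q_-)$. Then
\begin{gather}
-1/v\le(\log q_\pm)''\le-(1-\theta^2)/v,\label{eq:hess}\\
\|\ell\|_{L_k(q_\pm)}+\sqrt v\,\|\ell'\|_{L_k(q_\pm)}\le C_{\nu,k}\,\theta^\nu\qquad(k\ge1),\label{eq:mom}\\
\pm\E_{q_\pm}\ell=\frac\omega2\theta^{2\nu}\big(1+O(\theta^2)\big),\qquad
\E_{q_\pm}(\ell')^2=\frac{\nu\omega}v\theta^{2\nu}\big(1+O(\theta^2)\big).\label{eq:kl}
\end{gather}
The constant $\omega>0$ and the constants in $O(\cdot)$ depend only on $\nu$.
\end{lemma}

\subsection{Merging Two Scores}
The score of the mixture of two product distributions is accurate for both, but its Lipschitz constant grows with $d$. We merge the scores through a convex envelope instead. A star denotes the Legendre transform.

\begin{lemma}\label{lem:merge}
Let $V_\pm\in C^2(\R^d)$ satisfy $\gamma I\preccurlyeq\nabla^2V_\pm\preccurlyeq\Gamma I$ with $\gamma>0$, and let $V=(\max(V_+^*,V_-^*))^*$. Then $V$ is convex and $\nabla V$ is $\Gamma$-Lipschitz. With $\Lambda=V_--V_+$ and $g=\nabla\Lambda$, we have pointwise
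\[
\|\nabla V-\nabla V_\pm\|\le\sqrt{\frac\Gamma\gamma}\,\min\Big\{2\|g\|,\ \frac{(\|g\|^2/2\mp\gamma\Lambda)_+}{\|g\|}\Big\},
\]
where the right side is $0$ if $g=0$.
\end{lemma}

We apply this with $V_\pm=\frac L2\|x\|^2-\log p_t^\pm$, so that $\Lambda$ is the log-likelihood ratio. For product distributions, $\Lambda$ and $\|g\|^2$ concentrate around the KL divergence and the relative Fisher information. By \eqref{eq:kl}, the numerator has nonpositive mean once $\gamma$ is slightly above $\nu/v$. Since $\gamma\approx L+1/v$, this requires $L\approx(\nu-1)/v$, which corresponds to a $\nu$-Lipschitz denoiser.

\section{Minimax Guarantees for Diffusion Models}

Define
\[
\psi_K(d,\ep)=\min\big\{\ep^{1/K},\ \ep\,d^{(1-1/K)/2}\big\}.
\]
The first term is the smaller one when $\ep\ge d^{-1/2}$.

\begin{theorem}\label{thm:main}
Let $K>1$, $d\ge1$ and $0<\ep\le1$. Then
\[
\Rk_1(d,K,\ep)\le C\,\psi_K(d,\ep),\qquad\Rk_2(d,K,\ep)\le C\,\ep^{1/K}.
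\]
If $K$ is an integer, then $\Rk_2\ge\Rk_1\ge c\,\psi_K(d,\ep)$. For every real $K>1$ and every $K'\in(1,K)$, we have $\Rk_2\ge\Rk_1\ge c\,\psi_{K'}(d,\ep)$.
\end{theorem}

The theorem follows from the propositions below. If $(\mu_+,s)$ and $(\mu_-,s)$ are admissible, every sampler errs by at least $W_p(\mu_+,\mu_-)/2$ on one of them. Propositions~\ref{prop:int} and~\ref{prop:real} thus give the lower bounds.

Conversely, a sampler may return any distribution that is admissible with $s$, so it suffices to bound the distance between two such distributions. Proposition~\ref{prop:w2}, with $\lambda=0$ and a grid that is fine for both, gives $W_1\le W_2\le C\ep^{1/K}\sqrt d$. Proposition~\ref{prop:stab} gives the other term.

\subsection{Lower Bounds for All Samplers}

\begin{proposition}\label{prop:int}
Let $K\ge2$ be an integer. There are admissible pairs $(\mu_+,s)$ and $(\mu_-,s)$ with
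\[
W_1(\mu_+,\mu_-)\ge c\sqrt d\,\psi_K(d,\ep).
\]
Both distributions are strongly log-concave with i.i.d.\ coordinates. Each $D_t$ is the gradient of a convex function and is $K$-Lipschitz. It is $1$-Lipschitz for $t\ge1$.
\end{proposition}

For integer $K$, the rate is therefore unchanged if Assumption~2 is replaced by an ordinary Lipschitz condition. It is also unchanged if we require a conservative score and log-concave data.

\begin{proposition}\label{prop:real}
Let $1<K'<K$. There are admissible pairs $(\mu_+,s)$ and $(\mu_-,s)$, with $\mu_\pm$ strongly log-concave product distributions, such that $W_1(\mu_+,\mu_-)\ge c\sqrt d\,\psi_{K'}(d,\ep)$.
\end{proposition}

\subsection{Large Errors: The Probability Flow ODE Is Optimal}

\begin{proposition}\label{prop:w2}
Let $(\mu,s)$ be admissible. Run Algorithm~\ref{alg} on a fine grid with $\lambda_n\equiv\lambda\in[0,1]$, and with the least $J\ge1$ such that $t_N\le\ep^{2/K_\lambda}$. Then
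\[
\frac{W_2(\mu,\L(\hat X_N))}{\sqrt d}\le\underbrace{\sqrt{t_N}}_{\textnormal{early stopping}}+\underbrace{C\ep\,t_N^{-(K_\lambda-1)/2}}_{\textnormal{propagated errors}}\le C\ep^{1/K_\lambda}.
\]
\end{proposition}

This is the standard Gr\"onwall argument. By Theorem~\ref{thm:main}, no algorithm improves its exponent for $\lambda=0$ when $\ep\ge d^{-1/2}$. For $\lambda>0$ the loss in the exponent is real.

\begin{proposition}\label{prop:sde}
Suppose $\ep\sqrt d\ge4K$. There is an admissible pair such that, for all $\lambda\in[0,1]$, $T\ge2$ and $t\in(0,T]$, the solution of \eqref{eq:sde} satisfies
\[
W_1(\mu,\L(Y_{T-t}))\ge c\sqrt d\,\ep^{1/K_\lambda}.
\]
\end{proposition}

\subsection{Small Errors: A Linear Bound}

\begin{proposition}\label{prop:stab}
If $(\mu,s)$ and $(\mu',s)$ are admissible, then $W_1(\mu,\mu')/\sqrt d\le C\ep\,d^{(1-1/K)/2}$.
\end{proposition}

An explicit sampler comes close to this bound. Let $\bar d=d+\lceil\log(1/\ep)\rceil$, and let $\Pi_j$ be the projection onto the centered ball of radius $\rho_j=50\sqrt{\bar d\tau_j}$. After running Algorithm~\ref{alg}, return
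\begin{equation}\label{eq:clip}
\hat X=\hat X_0+\sum_{j=1}^J\Pi_j\big(\hat X_{jm}-\hat X_{(j-1)m}\big).
\end{equation}
The projections affect only the output, not the iterates.

\begin{proposition}\label{prop:small}
Let $(\mu,s)$ be admissible. Use a fine grid with $t_N\le\ep^2$, and $\lambda_n\equiv\lambda\in(0,1]$. Then
\[
\frac{W_1(\mu,\L(\hat X))}{\sqrt d}\le C\ep\Big(\frac{\bar d}\lambda\Big)^{(1-1/K_\lambda)/2}.
\]
For $\lambda=1/\log(e\bar d)$, the right side is at most $C\ep\,\big(\bar d\log(e\bar d)\big)^{(1-1/K)/2}$.
\end{proposition}

\subsection{Discussion}
\textbf{What regularity provides.} To reach error $\delta$ per coordinate in all dimensions, score accuracy of order $\delta^K$ is sufficient, and the exponent $K$ cannot be lowered. The required accuracy is thus exponential in the Lipschitz constant of the \emph{learned} denoiser, even for data whose true denoiser is nonexpansive. This confirms, for every sampler, the view of \citet{bb} that regularity of the learned score is a real requirement.

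\textbf{High noise levels.} Propositions~\ref{prop:stab} and~\ref{prop:small} do not use the condition for $t>1$ in Assumption~2. A dimension-free bound does need it. Without it, taking $r=1/2$ and $t_*=d^{1/K}$ in \eqref{eq:budget} below gives, for each integer $K\ge2$, two distributions at distance $c\sqrt d$ with $\ep\le Cd^{-(1-1/K)/2}$.

\textbf{Deterministic or stochastic.} Injected noise multiplies the drift by $1+\lambda$. This strengthens contraction, as \citet{bb} observe, and it strengthens expansion as well. When $\ep\sqrt d$ is large, the second effect decides the worst case.

\subsection{Comparison with Previous Works}
Power-law bounds of the type of Proposition~\ref{prop:w2} go back to \citet{benton-f}, who balance a polynomial Gr\"onwall factor against smoothing. We claim no novelty for that mechanism, and we use the error decomposition of \citet{bb}. The new statement is that the resulting exponent is optimal among all algorithms. The counterexamples of \citet{zhou} concern particular schemes and rare trajectories, whereas ours leave the target itself undetermined.

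Lemma~\ref{lem:refl} uses the coupling of \citet{lr} with an adapted cost, following \citet{eberle}. \citet{lyu} apply this method to learned drifts that contract at large distances. Ours may expand at every distance for $t\le1$, and we rely instead on the shrinking noise scale. Splitting a $W_1$ error across noise levels is an idea of \citet{oko}. The exponent $(1-1/K)/2$ comes from combining it with the Lipschitz bound.

\section{Conclusion}
Under Assumptions~1--3, a denoiser determines the data distribution to within $\psi_K(d,\ep)$ per coordinate, and the exponents of this rate cannot be improved. Euler samplers with little or no added noise reach it up to logarithms.

Several cases remain open. We do not know the $W_2$ rate when $\ep\ll d^{-1/2}$. For noninteger $K$, our lower bound loses an arbitrarily small amount in the exponent and uses the one-sided form of Assumption~2. We also do not treat other time profiles of the Lipschitz constant, such as $R^2/t$, or samplers that see training data in addition to the denoiser.

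\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:init}}
Let $D^\mu_t(x)=\E[X|X_t=x]$. We use the standard identity
\[
-\frac d{dt}\E\|D^\mu_t(X_t)\|^2=t^{-2}\,\E\|\operatorname{cov}(X|X_t)\|_{\mathrm F}^2
\]
\citep[see][]{eam,benton-d}. The right side is at most $t^{-2}\E\|X\|^4\le d^2/t^2$. Since $D_t^\mu(X_t)\to\E X=0$ in $L_2$ as $t\to\infty$, we get $\|D^\mu_t(X_t)\|_{L_2}\le d/\sqrt t$.

Along the exact flow, $\frac d{dt}(x_t/\sqrt t)=-D_t^\mu(x_t)/(2t^{3/2})$. Hence, for $t>T$,
\[
W_2\big(\L(X_T/\sqrt T),\L(X_t/\sqrt t)\big)\le\int_T^\infty\frac d{2u^2}\,du=\frac d{2T}.
\]
Let $t\to\infty$ and multiply by $\sqrt T$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}
Let $I(t)=\E\|s^\mu_t(X_t)\|^2\le d/t$. For $u<t$, convolving $\nabla p_u$ with the heat kernel gives $\E[s^\mu_u(X_u)|X_t]=s^\mu_t(X_t)$. Therefore
\[
\|s^\mu_u(X_u)-s^\mu_t(X_t)\|_{L_2}^2=I(u)-I(t),
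\]
and $I$ is nonincreasing.

Put $t=t_n^+$, and let $x_u\sim p_u$ be the exact flow with $x_t=X_t$. Then
\[
\Phi_n(X_t)-F_n(X_t)=\frac12\int_{t_{n+1}}^t\big(s^\mu_u(x_u)-s_t(X_t)\big)du .
\]
By \eqref{eq:tweedie}, $\|x_u-X_u\|_{L_2}\le\sqrt d(\sqrt t-\sqrt u)+\sqrt{d(t-u)}\le2\sqrt{dH_n}$. We pass from $s^\mu_u(x_u)$ to $s_t(X_t)$ through $s_u(x_u)$, $s_u(X_u)$, $s^\mu_u(X_u)$ and $s^\mu_t(X_t)$. The triangle inequality shows that we may take
\[
b_{n+1}=\frac{H_n}2\Big(3\bar\ep_n+\frac{2M\sqrt{dH_n}}{t_{n+1}}+\sqrt{I(t_{n+1})-I(t_{n-1})}\Big).
\]
The first terms sum to at most $C\ep\sqrt d$. As $H_n\le7t_{n+1}/m$, the second terms sum to at most $CM\sqrt{dT/m}$. For the third, apply Cauchy--Schwarz on the block $(j-1)m\le n<jm$. Its contribution is at most $C(\tau_j^2/m)^{1/2}(2I(\tau_j))^{1/2}\le C\sqrt{d\tau_j/m}$, and these contributions sum to at most $C\sqrt{dT/m}$. On a fine grid, $b_0$ and $M\sqrt{dT/m}$ are at most $\ep\sqrt d$.\qed

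\subsection{Proof of Lemma~\ref{lem:refl}}
Write $R_k=\|\hat X_k-\bar X_k\|$ and $\sigma_k^2=t_k^+-t_k$. Couple the initial points optimally, so that $\E R_0\le b_0$. At step $k$, generate the noises by running Brownian motions from $\hat X_k$ and $\bar X_k$ for a time $\sigma_k^2$. Take them to be mirror images until they meet, and equal afterwards. Their distance is a Brownian motion of variance rate $4$, started at $R_k$ and absorbed at $0$. Let $R_k'$ be its final value. By symmetry after absorption, every bounded odd $f$ satisfies
\begin{equation}\label{eq:odd}
\E f(R_k')=\E f(R_k+2\sigma_kZ).
\end{equation}
By \eqref{eq:lip} and Lemma~\ref{lem:local}, $R_{k+1}\le a_kR_k'+\zeta_k$, where $\zeta_k\ge0$ and $\E\zeta_k\le b_{k+1}$.

Fix $n$ and $\rho$. Let $f_n(x)=\max(-\rho,\min(x,\rho))$, and for $k\le n$ let
\[
f_k(x)=\E f_n(A_{k,n}x+S_kZ),\qquad S_k^2=4\sum_{i=k}^{n-1}\sigma_i^2A_{i,n}^2 .
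\]
Each $f_k$ is bounded, odd and nondecreasing. The density of $S_kZ$ is at most $1/(2S_k)$, so the Lipschitz constant of $f_k$ is at most $w_k:=A_{k,n}\min(1,\rho/S_k)$. Also $f_k(x)=\E f_{k+1}(a_k(x+2\sigma_kZ))$. With \eqref{eq:odd}, this gives
\[
\E f_{k+1}(R_{k+1})\le\E f_{k+1}(a_kR_k')+w_{k+1}b_{k+1}=\E f_k(R_k)+w_{k+1}b_{k+1}.
\]
Since $\E f_0(R_0)\le w_0b_0$, summing proves the first claim.

Under the additional hypothesis, each $k\le i<k+m$ has $\sigma_i^2\ge\lambda t_k/(em)$ and $A_{i,n}\ge e^{-K}A_{k,n}$. Hence $S_k\ge c\sqrt{\lambda t_k}\,A_{k,n}$, which proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:pair}}
By scaling, take $v=1$. The identity $(\log q_\pm)''(x)=-1+\theta^2\operatorname{var}(\xi_\pm\,|\,\theta\xi_\pm+Z=x)$ gives \eqref{eq:hess}.

Now allow $\theta\in[-1,1]$. The density of $q_\pm$ relative to $\N(0,1)$ is
\[
\E\,e^{\theta\xi_\pm x-\theta^2\xi_\pm^2/2}=\sum_{j\ge0}\frac{\theta^j}{j!}\E[\xi_\pm^j]\,\mathrm{He}_j(x),
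\]
where $\mathrm{He}_j$ are the Hermite polynomials. Its logarithm is at most $|x|+1/2$ in absolute value. All derivatives of this logarithm in $(\theta,x)$ are polynomials in $\theta$, $x$ and conditional moments of $\xi_\pm$. They therefore grow at most polynomially in $x$, uniformly in $\theta$.

By moment matching and Taylor's formula, $\ell(x)=\theta^\nu\Xi(\theta,x)$, where $\Xi$ and all its derivatives have polynomial growth. Moreover $\Xi(0,\cdot)=\Delta\,\mathrm{He}_\nu/\nu!$, with $\Delta=\E\xi_+^\nu-\E\xi_-^\nu\ne0$. This proves \eqref{eq:mom}. Since $\E_{q_\pm}e^{\mp\ell}=1$,
\[
\pm\E_{q_\pm}\ell=\theta^{2\nu}\int_0^1(1-u)\,\E_{q_\pm}\big[\Xi^2e^{\mp u\ell}\big]du,\qquad
\E_{q_\pm}(\ell')^2=\theta^{2\nu}\,\E_{q_\pm}(\partial_x\Xi)^2 .
\]
The factors multiplying $\theta^{2\nu}$ are smooth in $\theta$ by dominated convergence. They are even, by the symmetry $(\theta,x)\mapsto(-\theta,-x)$. At $\theta=0$ they equal $\omega/2$ and $\nu\omega$, where $\omega=\Delta^2/\nu!$. This proves \eqref{eq:kl}.\qed

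\subsection{Proof of Lemma~\ref{lem:merge}}
The Hessians of $V_\pm^*$ lie between $I/\Gamma$ and $I/\gamma$. Their maximum is thus $1/\Gamma$-strongly convex, which gives the first claim.

Fix $x$, and put $y_\pm=\nabla V_\pm(x)$ and $G_\pm(y)=V_\pm^*(y)-\langle x,y\rangle$. Then $g=y_--y_+$ and
\begin{equation}\label{eq:quad}
\frac{\|y-y_\pm\|^2}{2\Gamma}\le G_\pm(y)+V_\pm(x)\le\frac{\|y-y_\pm\|^2}{2\gamma}.
\end{equation}
The point $y_*=\nabla V(x)$ minimizes $\max(G_+,G_-)$. By symmetry, it suffices to bound $\|y_*-y_+\|$.

Comparing with $y_+$ shows that $G_+(y_*)\le G_+(y_+)$ or $G_-(y_*)\le G_-(y_+)$. By \eqref{eq:quad}, either $y_*=y_+$ or $\|y_*-y_-\|\le\sqrt{\Gamma/\gamma}\,\|g\|$. In both cases $\|y_*-y_+\|\le2\sqrt{\Gamma/\gamma}\,\|g\|$.

If $g\ne0$, let $\beta=(1/2-\gamma\Lambda/\|g\|^2)_+$. Then $(1-\beta)^2\|g\|^2/(2\gamma)-\Lambda\le\beta^2\|g\|^2/(2\gamma)$. By \eqref{eq:quad}, both $G_+$ and $G_-$ are at most $-V_+(x)+\beta^2\|g\|^2/(2\gamma)$ at the point $y_++\beta g$. The same bound then holds for $G_+(y_*)$, and \eqref{eq:quad} gives $\|y_*-y_+\|\le\sqrt{\Gamma/\gamma}\,\beta\|g\|$.\qed

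\subsection{Proof of Proposition~\ref{prop:int}}
Take $\nu=K$. Let $\mu_\pm$ have i.i.d.\ coordinates distributed as $r(\alpha\xi_\pm+Z)$. Here $r\le1/2$, and $\alpha\le1/2$ is a small constant depending on $K$. Each coordinate has $L_4$ norm at most $1$, so Assumption~1 holds. Strong log-concavity follows from \eqref{eq:hess}.

Since $\|x\|\ge d^{-1/2}\sum_i|x_i|$, the coordinate marginals $\mu_{\pm,i}$ satisfy
\begin{equation}\label{eq:tensor}
W_1(\mu_+,\mu_-)\ge d^{-1/2}\sum_{i=1}^dW_1(\mu_{+,i},\mu_{-,i}).
\end{equation}
Here the right side equals $cr\sqrt d$.

\medskip\noindent\textbf{The merged score.}
At time $t$, the coordinates are as in Lemma~\ref{lem:pair}, with $v=t+r^2$ and $\theta^2=\alpha^2r^2/v$. Set
\[
L=\frac{K-1}{v-r^2/2},\qquad V_\pm=\frac L2\|x\|^2-\log p_t^\pm,\qquad\gamma=L+\frac{1-\theta^2}v,\qquad\Gamma=L+\frac1v\le2\gamma .
\]
Let $V$ be given by Lemma~\ref{lem:merge}, and put $\tilde s_t(x)=Lx-\nabla V(x)$. This is continuous in $(t,x)$, because $\nabla V(x)$ is the minimizer of a strongly convex function that depends continuously on $(t,x)$. It is a Lipschitz gradient field whose Jacobian lies almost everywhere between $-I/v$ and $LI$. As $tL\le K-1$ and $t\le v$, its denoiser is the $K$-Lipschitz gradient of a convex function.

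\medskip\noindent\textbf{Its error.}
We have
\[
2K\ge\gamma v\ge K+\frac{r^2}{2v}-\theta^2=K+\Big(\frac1{2\alpha^2}-1\Big)\theta^2 .
\]
By \eqref{eq:kl}, if $\alpha$ is small enough, then for all $t$,
\[
\E_{q_\pm}\big[(\ell')^2/2\mp\gamma\ell\big]=\frac{\omega\theta^{2K}}{2v}\big(K-\gamma v+O(\theta^2)\big)\le0 .
\]
Work under $p_t^\pm$. The variable $Y=\|g\|^2/2\mp\gamma\Lambda$ is a sum of $d$ i.i.d.\ terms with nonpositive mean. By \eqref{eq:mom},
\[
\E[(Y_+)^2]\le\operatorname{var}Y\le Cd\theta^{2K}/v^2 .
\]
Let $G=\E\|g\|^2$. By \eqref{eq:kl}, $G$ is comparable to $d\theta^{2K}/v$. By \eqref{eq:mom} and Chebyshev's inequality, the event $\|g\|^2<G/2$ has probability at most $C/d$. Use the first bound of Lemma~\ref{lem:merge} on this event and the second on its complement:
\[
\E\|\tilde s_t-s_t^{\mu_\pm}\|^2\le C\frac Gd+C\frac{\E[(Y_+)^2]}G\le\frac Cv\le\frac Ct .
\]

\medskip\noindent\textbf{The score model.}
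Let $t_*\le1$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $(0,t_*/2]$ and to $0$ on $[t_*,\infty)$. Define
\begin{equation}\label{eq:glue}
s_t=\chi(t)\,\tilde s_t+(1-\chi(t))\,s_t^{\mu_+}.
\end{equation}
By \eqref{eq:hess}, the exact denoiser of $\mu_+$ is the $1$-Lipschitz gradient of a convex function. So $s$ is a score model with all the stated regularity properties.

By \eqref{eq:mom}, $\|s_t^{\mu_+}-s_t^{\mu_-}\|_{L_2(p_t^-)}\le C\sqrt d\,r^Kt^{-(K+1)/2}$. Under either distribution,
\begin{equation}\label{eq:budget}
\int_0^\infty\es(t)\,dt\le C\sqrt{t_*}+C\sqrt d\,r^K\,t_*^{-(K-1)/2}.
\end{equation}
Choose $\sqrt{t_*}=c\min(1,\ep\sqrt d)$ and $r^K=c\,\ep\,t_*^{(K-1)/2}$, with $c$ small. Then $r\le1/2$, Assumption~3 holds, and $r$ is a constant multiple of $\psi_K(d,\ep)$.\qed

\subsection{Proof of Proposition~\ref{prop:real}}
We now give the coordinates different scales, following a power law. Fix an integer $\nu>K'$, say $\nu=\lceil K\rceil$, and let $r_i^2=r^2i^{-1/K'}$. Let $\mu_\pm$ have independent coordinates distributed as
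\[
\alpha r_i\xi_\pm+\sqrt{r_i^2+r_d^2}\;Z,\qquad i=1,\dots,d,
\]
where $\alpha\le1/2$ is small. For $t>0$, put
\[
u=t+r_d^2,\qquad n=(r^2/u)^{K'}\le d,\qquad z_i=r_i^2/u=(n/i)^{1/K'}.
\]
At time $t$, coordinate $i$ is as in Lemma~\ref{lem:pair}, with $v_i=u(1+z_i)$ and $\theta_i^2=\alpha^2z_i/(1+z_i)$. Denote its log-likelihood ratio by $\ell_i$. Write $s^\pm=s_t^{\mu_\pm}$ and $g=s^+-s^-$. Since $1<K'<\nu$,
\begin{equation}\label{eq:sums}
\sum_i\theta_i^{2\nu}\le Cn,\qquad\text{and, if }n\ge1,\qquad cn\le S:=\sum_i\theta_i^{2\nu}(1+z_i)\le Cn .
\end{equation}
The constants in \eqref{eq:sums} may depend on $\alpha$, which is fixed in Step~2.

\medskip\noindent\textbf{Step 1: a pairwise inequality.}
Let $K_1=(K+K')/2$ and $L=(K_1-1)/u$. Put $\gamma_i=L+1/v_i$ and $\beta_i=1-2\gamma_iv_i/\nu$, so that $\max(1,|\beta_i|)\le\gamma_iv_i$. For $x,y\in\R^d$ and $w=x-y$, \eqref{eq:hess} gives
\[
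\big(s^+_i(x)-s^-_i(y)\big)w_i-Lw_i^2\le\ell_i'(x_i)w_i-(\gamma_i-\theta_i^2/v_i)w_i^2 .
\]
It also gives $|\ell_i''|\le\theta_i^2/v_i$. By Taylor's formula, the right side is therefore at most
\[
\beta_i\big(\ell_i(x_i)-\ell_i(y_i)\big)+(1-\beta_i)\ell_i'(x_i)w_i-(1-2\alpha^2)\gamma_iw_i^2 .
\]
Maximize the last two terms over $w_i$ and sum over $i$. This yields
\begin{equation}\label{eq:pairwise}
\langle s^+(x)-s^-(y),w\rangle\le L\|w\|^2+U_+(x)+U_-(y),
\end{equation}
where
\[
U_+(x)=\sum_i\Big(\beta_i\ell_i(x_i)+\frac{\gamma_iv_i^2\,\ell_i'(x_i)^2}{\nu^2(1-2\alpha^2)}\Big),\qquad U_-(y)=-\sum_i\beta_i\ell_i(y_i).
\]

\medskip\noindent\textbf{Step 2: the remainder has negative mean.}
Let $\E_\pm$ denote expectation under $p_t^\pm$. We have $\gamma_iv_i=1+(K_1-1)(1+z_i)$, so \eqref{eq:kl} gives
\begin{align*}
\E_+U_++\E_-U_-&=\frac\omega\nu\sum_i\theta_i^{2\nu}\big(\nu-\gamma_iv_i+O(\alpha^2)(1+z_i)\big)\\
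&=\frac\omega\nu\Big(\alpha^{2\nu}\sum_i\phi(z_i)-\big(K_1-K'+O(\alpha^2)\big)S\Big).
\end{align*}
The constants in $O(\cdot)$ do not depend on $\alpha$, and
\[
\phi(z)=\Big(\frac z{1+z}\Big)^\nu\big(\nu-K'-(K'-1)z\big)=z^{K'+1}\frac d{dz}\Big[\frac{z^{\nu-K'}}{(1+z)^{\nu-1}}\Big].
\]
The last expression shows that
\[
\int_0^d\phi\big((n/x)^{1/K'}\big)dx=K'n\int_{z_d}^\infty\frac{\phi(z)}{z^{K'+1}}dz=-K'n\,\frac{z_d^{\nu-K'}}{(1+z_d)^{\nu-1}}\le0 .
\]
The function $\phi$ is Lipschitz, and $x\mapsto(n/x)^{1/K'}$ is decreasing and integrable at $0$. Hence $\sum_i\phi(z_i)$ differs from this integral by at most $Cn^{1/K'}$.

Fix $\alpha$ so that $K_1-K'+O(\alpha^2)\ge(K_1-K')/2$. By \eqref{eq:sums}, there are constants $c_0>0$ and $n_0\ge2$ such that
\[
\E_+U_++\E_-U_-\le-3c_0n\qquad\text{whenever }n\ge n_0 .
\]

\medskip\noindent\textbf{Step 3: typical sets.}
For independent centered variables $Y_i$ and $k\ge2$, the Marcinkiewicz--Zygmund inequality gives $\|\sum_iY_i\|_{L_k}\le C_k(\sum_i\|Y_i\|_{L_k}^2)^{1/2}$. By \eqref{eq:mom}, the $i$th summands of $U_+$, $U_-$ and $u\|g\|^2$ have $L_k$ norm at most $C_k\theta_i^\nu(1+z_i)$. Moreover,
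\[
\sum_i\theta_i^{2\nu}(1+z_i)^2\le(1+z_1)S\le Cn^{1+1/K'},\qquad\E_+[u\|g\|^2]\le Cn .
\]
As $1+1/K'<2$, we may take $k$ large and then enlarge $n_0$ so that, for a constant $C_0$ and all $n\ge n_0$, the sets
\[
\Omega_+=\{U_+\le\E_+U_++c_0n,\ u\|g\|^2\le C_0n\},\qquad\Omega_-=\{U_-\le\E_-U_-+c_0n\}
\]
satisfy $p_t^\pm(\Omega_\pm)\ge1-n^{-2}$.

For $x\in\Omega_+$ and $y\in\Omega_-$, put $\Delta=s^+(x)-s^-(y)$. By \eqref{eq:pairwise} and \eqref{eq:hess},
\[
\langle\Delta,w\rangle\le L\|w\|^2-c_0n,\qquad\|\Delta\|\le\sqrt{C_0n/u}+\|w\|/u .
\]
Together these give $c_0n\le K_1\|w\|^2/u+\sqrt{C_0n/u}\,\|w\|$, so $\|w\|\ge c\sqrt{nu}$. The two sets are thus disjoint, and $\|\Delta\|\le C_1\|w\|/u$ for a constant $C_1\ge1$.

\medskip\noindent\textbf{Step 4: extension.}
Define $f=s^\pm$ on $\Omega_\pm$. On $\Omega_+\cup\Omega_-$, the map $f$ is $C_1/u$-Lipschitz and has one-sided constant $L$. For two points of the same set this follows from \eqref{eq:hess}, and otherwise from Step~3. With $h=2(K-K_1)/C_1^2$, expanding the square shows that
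\begin{equation}\label{eq:kirsz}
x\mapsto x+hu\,f(x)\quad\text{is }\big(1+h(K-1)\big)\text{-Lipschitz}.
\end{equation}
By Kirszbraun's theorem, a Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same constant. We extend $f$ so that \eqref{eq:kirsz} holds everywhere. The extension is $C/u$-Lipschitz and has one-sided constant $(K-1)/u\le(K-1)/t$.

We have $\|f(x)-s^\pm(x)\|\le(C/u)\operatorname{dist}(x,\Omega_\pm)$. By \eqref{eq:hess}, $p_t^\pm$ is $1/(2v_1)$-strongly log-concave, and $v_1\le2un$. The distance to $\Omega_\pm$ is $1$-Lipschitz and has median $0$. Gaussian concentration for strongly log-concave distributions bounds its $L_4$ norm by $C\sqrt{un}$. It vanishes outside an event of probability at most $n^{-2}$, so H\"older's inequality gives
\[
\|f-s^\pm\|_{L_2(p_t^\pm)}\le C/\sqrt u .
\]

It remains to obtain continuity in time. Condition \eqref{eq:kirsz} is a convex constraint on $uf$ that does not depend on $t$. If we keep $uf$ fixed, the error bound remains true at nearby times with $2C$ in place of $C$. A locally finite partition of unity in $t$ therefore gives a continuous field $\tilde s_t$, defined at all times with $n\ge n_0$. It satisfies \eqref{eq:kirsz} and has error at most $C/\sqrt t$ under both distributions.

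\medskip\noindent\textbf{Step 5: conclusion.}
By \eqref{eq:mom} and \eqref{eq:sums}, at all times
\[
\|g\|_{L_2(p_t^-)}\le C\sqrt{n/u}=Cr^{K'}u^{-(K'+1)/2}.
\]
Suppose $d\ge2^{K'}n_0$, and let $t_*=\min(1,r^2n_0^{-1/K'}/2)$. Then $n\ge n_0$ for $t\le t_*$, and we define $s$ by \eqref{eq:glue}. It satisfies Assumption~2, and under either distribution
\[
\int_0^\infty\es(t)\,dt\le C\sqrt{t_*}+Cr^{K'}t_*^{-(K'-1)/2}\le C\max(r,r^{K'}).
\]
If $d<2^{K'}n_0$, take $s=s^{\mu_+}$. The integral is then at most $Cr^{K'}r_d^{1-K'}\le Cr$.

Choose $r=c\min\{\ep\sqrt d,(\ep\sqrt d)^{1/K'}\}$ with $c$ small. Then Assumption~3 holds, and $r_d=c\,\psi_{K'}(d,\ep)$. Assumption~1 holds because $\|X\|_{L_4}^2\le C\sum_ir_i^2\le Cdr_d^2\le d$. Finally, convolution does not increase $W_1$, so
\[
W_1(\mu_{+,i},\mu_{-,i})\ge r_i\,W_1\big(\L(\alpha\xi_++\sqrt2Z),\L(\alpha\xi_-+\sqrt2Z)\big)\ge cr_d .
\]
Inequality \eqref{eq:tensor} completes the proof.\qed

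\subsection{Proof of Proposition~\ref{prop:w2}}
Couple the initial points optimally and use the same noise in both chains. By Lemma~\ref{lem:local},
\[
\|\hat X_{n+1}-\bar X_{n+1}\|_{L_2}\le\operatorname{Lip}(F_n)\,\|\hat X_n-\bar X_n\|_{L_2}+b_{n+1}.
\]
At most $m\log(1/t_N)$ of the indices $n<N$ have $t_n\le1$. By \eqref{eq:lip} and its version for $t_n>1$, every product of consecutive constants $\operatorname{Lip}(F_n)$ is at most $\sqrt e\,t_N^{-(K_\lambda-1)/2}$. Hence
\[
W_2(p_{t_N},\L(\hat X_N))\le C\ep\sqrt d\,t_N^{-(K_\lambda-1)/2}.
\]
Add $W_2(\mu,p_{t_N})\le\sqrt{dt_N}$, and use $\ep^{2/K_\lambda}/e\le t_N\le\ep^{2/K_\lambda}$.\qed

\subsection{Proof of Proposition~\ref{prop:sde}}
Take $\mu=\delta_0$, whose exact denoiser is $0$, and let
\[
D_t(x)=\big(K\chi(t)x_1+b(t)\big)e_1 .
\]
Here $\chi$ is as in \eqref{eq:glue} with $t_*=1$. The function $b\ge0$ is continuous, is supported in $[1,2]$, and satisfies $\int b(t)\,dt/t=\ep\sqrt d/2$. Then $\int\es\le2K+\ep\sqrt d/2\le\ep\sqrt d$, and the pair is admissible.

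The last $d-1$ coordinates of $Y_{T-t}$ are independent $\N(0,t)$ variables, and $d\ge16$. So $W_1(\mu,\L(Y_{T-t}))=\E\|Y_{T-t}\|\ge c\sqrt{dt}$. This proves the claim for $t\ge\ep^{2/K_\lambda}$.

The mean $y(t)$ of the first coordinate of $Y_{T-t}$ solves
\[
-y'(t)=\frac{1+\lambda}{2t}\big((K\chi(t)-1)y(t)+b(t)\big),\qquad y(2)=0 .
\]
Thus $y(1)\ge c\ep\sqrt d$, and $y(t)\ge c\ep\sqrt d\,t^{-(K_\lambda-1)/2}$ for $t\le1$. Since $\E\|Y_{T-t}\|\ge y(t)$, this proves the claim for $t\le\ep^{2/K_\lambda}$.\qed

\subsection{Proof of Proposition~\ref{prop:stab}}
Let $Q\ge1$ and $\kappa\ge K$, and let $z$ range over a geometric progression of ratio $\sqrt e$. Splitting at $z=Q^{1/\kappa}$ gives two geometric series, so
\begin{equation}\label{eq:geom}
\sum_z\min(z^{\kappa-1},Q/z)\le CQ^{1-1/\kappa}.
\end{equation}

\noindent\textbf{Splitting across noise levels.}
Fix $J$, and take a grid that is fine for both $\mu$ and $\mu'$. Primes denote quantities attached to $\mu'$. Let $P_t$ be the heat semigroup and let $f$ be $1$-Lipschitz. The function $f_j=f-P_{\tau_{j-1}-\tau_j}f$ is $2$-Lipschitz and bounded by $\sqrt{2d\tau_j}$. It satisfies
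\[
\int(P_{\tau_j}f-P_{\tau_{j-1}}f)\,d(\mu-\mu')=\int f_j\,(p_{\tau_j}-p'_{\tau_j}).
\]
Let $\Theta_j$ be the transport distance for the metric $\min(\|x-y\|,\sqrt{d\tau_j})$. Summing over $j$ and taking the supremum over $f$ gives
\begin{equation}\label{eq:split}
W_1(\mu,\mu')\le2\sqrt{d\tau_J}+W_1(p_T,p_T')+3\sum_{j=1}^J\Theta_j(p_{\tau_j},p'_{\tau_j}).
\end{equation}

\noindent\textbf{Bounding one level.}
For a given $j$, run Algorithm~\ref{alg} with $\lambda_i=1$ if $t_i>d^{1/K}\tau_j$, and $\lambda_i=0$ otherwise. Apply Lemma~\ref{lem:refl} with $n=jm$ and $\rho=\sqrt{d\tau_j}$. For $k\le n$, put $z_{k,j}=\sqrt{t_k/\tau_j}$.

If $z_{k,j}^2\le e\,d^{1/K}$, at most $m$ of the steps from $k$ onward are noisy, so $w_k\le A_{k,n}\le Cz_{k,j}^{K-1}$. Otherwise $k+m\le n$ and the steps $k,\dots,k+m-1$ are all noisy, so $w_k\le C\sqrt d/z_{k,j}$. In each case the bound obtained is, up to a constant, the smaller of the two.

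The law of $\hat X_n$ depends only on $s$. The triangle inequality through this law gives
\[
\Theta_j(p_{\tau_j},p'_{\tau_j})\le C\sum_{k\le jm}(b_k+b_k')\min\big(z_{k,j}^{K-1},\sqrt d/z_{k,j}\big).
\]
The numbers $b_k,b_k'$ do not depend on the noise schedule, hence not on $j$. By \eqref{eq:geom} and Lemma~\ref{lem:local}, the sum in \eqref{eq:split} is at most $C\ep\sqrt d\cdot d^{(1-1/K)/2}$. Lemma~\ref{lem:init} gives $W_1(p_T,p_T')\le\ep\sqrt d$. Let $J\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:small}}
\noindent\textbf{The exact increments are rarely clipped.}
Let $\Delta_j=\bar X_{jm}-\bar X_{(j-1)m}$ and $q=4\bar d$. Since $q$ is even, $\|Z\|_{L_q}\le\sqrt{d+q}\le\sqrt{5\bar d}$. The noises added in this block sum to a Gaussian vector with variance at most $2e\tau_j$ per coordinate. By \eqref{eq:tweedie}, the $i$th flow step has $L_q$ norm at most $(\sqrt{t_{i-1}}-\sqrt{t_{i+1}})\|Z\|_{L_q}$. Therefore
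\[
\|\Delta_j\|_{L_q}\le(\sqrt{2e}+2e)\sqrt{5\bar d\tau_j}\le\rho_j/e .
\]
It follows that $\E\|\Delta_j-\Pi_j\Delta_j\|\le\rho_j^{1-q}\,\E\|\Delta_j\|^q\le\rho_je^{-q}$. These terms sum to at most $C\sqrt{\bar dT}\,e^{-4\bar d}\le C\ep\sqrt d$.

\medskip\noindent\textbf{Comparing the clipped increments.}
Use the coupling of Lemma~\ref{lem:refl}, and write $R_n=\|\hat X_n-\bar X_n\|$. The map $\Pi_j$ is $1$-Lipschitz, and its range has diameter $2\rho_j\le2\rho_{j-1}$. So \eqref{eq:clip} gives
\[
\E\|\hat X-\bar X_N\|\le b_0+C\ep\sqrt d+2\sum_{j=0}^J\E\min(R_{jm},2\rho_j).
\]
Put $Q=\sqrt{\bar d/\lambda}$ and $z=\sqrt{t_k/\tau_j}\ge1$. Lemma~\ref{lem:refl} gives $w_k\le Cz^{K_\lambda-1}$. It also gives $w_k\le CQ/z$ when $z^2\ge e$. When $z^2<e$, this second bound follows from the first. By \eqref{eq:geom} and Lemma~\ref{lem:local},
\[
\E\|\hat X-\bar X_N\|\le C\ep\sqrt d\,Q^{1-1/K_\lambda}.
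\]
Adding $W_1(\mu,p_{t_N})\le\ep\sqrt d$ proves the first claim. For the second, note that $1/K-1/K_\lambda\le\lambda$, and that $Q^\lambda\le C$ when $\lambda=1/\log(e\bar d)$.\qed

\end{document}
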